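# VISER in the Long Run: An Entropy Formula for Exploiting an Almost Secure Victim

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the VISER solution concept, an informed exploiter best-responds to the worst of a victim's maximin policies. We ask what the exploiter can guarantee over $H$ steps when the victim may use history and accepts a total loss of $\epsilon$. The answer depends on the exponent of $\epsilon$: at $\epsilon=e^{-cH}$, the guarantee per step converges to an explicit concave function $F(c)$, defined through a game with a relative entropy penalty. We determine the total guarantee for every $\epsilon\ge0$ up to $O(\sqrt{H\log H})$, and this error order is attained. The result holds for every repeated bimatrix game, and for mixing Markov games under a condition satisfied by almost every reward function. We give matching policies for both players. We also obtain the correction to the Aumann–Maschler theorem when one of two types has exponentially small probability.

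## 1 Introduction

McMahan, Wu, Chen, Zhu and Xie [1] study games in which a *victim* knows only its own rewards and an *exploiter* knows both. In their solution concept, VISER, the victim plays some maximin strategy and the exploiter prepares for the least favorable one. For bimatrix games they also let the victim accept a small loss $\epsilon$. For Markov games they assume that the victim is maximin at every stage.

Over a long horizon, a small tolerance has large effects. A victim that cares only about its total reward can stake $\epsilon$ on the exploiter's next action and reinvest the winnings. If the exploiter persistently departs from zero-sum play, the stake grows exponentially. The victim can then afford strategies far from maximin without endangering its guarantee. How small must $\epsilon$ be for the exploiter to keep its advantage, and what can it guarantee at each $\epsilon$?

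**Prior work.** The algorithms of [1] and its sequel [2] use backward induction on stage games. Ganzfried and Sandholm [3] showed that safe play in repeated zero-sum games amounts to risking only what has been won in expectation. Roman et al. [4] showed that such a risk budget compounds exponentially against a specified reciprocating opponent. In online prediction, the tradeoff between a small loss and regret is well understood [5–8], and Müller et al. [9] apply it to zero-sum games. The results on predicting bits answer our question for the first two columns of the example in Section 6. They do not cover an opponent with arbitrary rewards of its own.

For general rewards, the closest results are approachability [10, 11] and the Aumann–Maschler theory of incomplete information [12]. These identify the leading term when $\epsilon$ is proportional to $H$. Their standard error bounds give no information at $\epsilon=e^{-cH}$ or $\epsilon=0$, where we show that the leading term changes.

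Relative entropy also governs reputations [13], covert communication and control [14, 15], and statistical enforcement in repeated games [16]. Our model has no prior or prescribed detector, so the entropy constraint comes from the maximin requirement alone. We borrow the duality between betting and relative entropy [17, 18] and the multiplicative update of the Prod algorithm [19, 20].

**Our contributions.** First, (i) we find the exploiter's VISER value at every tolerance, including exact security, with a uniform error of sharp order (Theorem 1). Second, (ii) for repeated games we obtain a formula with a direct strategic meaning, and identify a linear law and a square-root law for the exploiter's extra gain. Third, (iii) we construct matching policies in Markov games whose transitions both players control. Besides the state and the time, each policy keeps one real number and at most one counter.

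## 2 Preliminaries

**Markov Games.** We consider a time-homogeneous game with finite state space $S$, transition kernel $P$, initial distribution $\mu$ and horizon $H$. The reward matrices of the victim and the exploiter are $R_v(s),R_e(s)\in\mathbb R^{n\times m}$. Policies $\pi,\nu$ may depend on all past states and actions, and $V_v^{\pi,\nu},V_e^{\pi,\nu}$ are the expected total rewards. At step $h$, the history $\mathcal F_h$ ends in state $s_h$, the mixed actions are $x_h\in\Delta(n)$ and $y_h\in\Delta(m)$, and the realized column is $j_h$.

We write $P\varphi(s)$ for the matrix with entries $\sum_{s'}P(s'\mid s,i,j)\varphi(s')$. Scalars are added to matrices entrywise, and $\|\cdot\|_\infty$ is the largest absolute entry. Implied constants depend only on the game, and $H$ is taken to be large.

**Assumption 1 (Mixing).** There are $s_0\in S$, $k_0\ge1$ and $\delta>0$ such that, from every state and under every pair of Markov policies, the state after $k_0$ transitions is $s_0$ with probability at least $\delta$.

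This assumption is in force throughout.

**Security Policies.** Let $p_v(H)=\max_\pi\min_\nu V_v^{\pi,\nu}$. Call $\pi$ *$\epsilon$-secure* if $\min_\nu V_v^{\pi,\nu}\ge p_v(H)-\epsilon$. The exploiter's VISER value is
$$p_e(H,\epsilon):=\max_\nu\ \min_{\pi\ \epsilon\text{-secure}}V_e^{\pi,\nu}.$$
In sequence form, both policy sets are polytopes and the payoff is bilinear, so the max and min commute.

Let $\operatorname{val}$ denote the row player's maximin value. Starting from $V_0=0$, define
$$V_k(s)=\operatorname{val}\big(R_v(s)+PV_{k-1}(s)\big),\qquad A_k(s)=R_v(s)+PV_{k-1}(s)-V_k(s).$$
Each $A_k(s)$ has value zero. Write $A^h=A_{H-h+1}(s_h)$, and let $X^h,Y^h$ be its sets of optimal row and column strategies. Telescoping gives
$$V_v^{\pi,\nu}-p_v(H)=\mathbb E\sum_{h=1}^H x_h^\top A^he_{j_h}.\tag{1}$$

**Stage Operators.** A *stage operator* $O$ assigns to each state a monotone map $O^s:\mathbb R^{n\times m}\to\mathbb R$ with $O^s(0)=0$ and $O^s(M+a)=O^s(M)+a$ for scalars $a$.

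**Lemma 1.** For each stage operator there are a unique *gain* $\gamma$ and *bias* $\psi\in\mathbb R^S$ with $\psi(s_0)=0$ such that the *centered matrices*
$$M(s)=R_e(s)+P\psi(s)-\psi(s)$$
satisfy $O^s(M(s))=\gamma$ for all $s$. There is a constant $\rho\ge1$, independent of $O$, with $|\gamma|,\|\psi\|_\infty,\|M(s)\|_\infty\le\rho/2$. Also, $A_k(s)$ converges geometrically to a matrix $A(s)$ of value zero.

Let $X^*(s),Y^*(s)$ be the optimal sets of $A(s)$, and let $J(s)$ be the set of columns used by some member of $Y^*(s)$. Fix $\bar q(s)\in Y^*(s)$ with support $J(s)$. Let $q_{\min}$ be the smallest positive entry of these vectors.

**Sharpness.** A matrix $A$ with value zero and optimal sets $X,Y$ is *$\eta$-sharp* if, for all $x,y$,
$$\max_i e_i^\top Ay\ge\eta\operatorname{dist}(y,Y),\qquad -\min_jx^\top Ae_j\ge\eta\operatorname{dist}(x,X),$$
with distances in $\ell_1$. By Hoffman's bound [21], every matrix of value zero is $\eta$-sharp for some $\eta>0$.

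**Assumption 2 (Uniform Sharpness).** There is a single $\eta>0$ for which every $A_k(s)$ is $\eta$-sharp.

**Proposition 1.** Assumption 2 holds whenever transitions do not depend on actions, and so in every repeated game. For each mixing kernel $P$, it holds for Lebesgue-almost every $R_v$.

Fix $\eta\in(0,1]$ that works for all $A(s)$ and, under Assumption 2, for all $A_k(s)$.

## 3 The Long-Run VISER Value

**Victim's Perspective.** By perturbing a maximin strategy, the victim can place any small bet that has nonpositive mean against every optimal zero-sum adversary.

**Lemma 2 (Betting).** Let $A$ be $\eta$-sharp with optimal sets $X,Y$. Let $x^0\in X$ and $t\in(0,1]$. Suppose $z\in\mathbb R^m$ has $\|z\|_\infty\le t\eta$ and $q^\top z\le0$ for all $q\in Y$. Then some $x\in(1-t)x^0+t\Delta(n)$ satisfies $x^\top Ae_j\ge z_j$ for all $j$.

**Exploiter's Perspective.** Given $\pi$, define its *shortfall* at a history by
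$$b_h=-\min_\nu\mathbb E^{\pi,\nu}\Big[\sum_{k\ge h}x_k^\top A^ke_{j_k}\,\Big|\,\mathcal F_h\Big].$$
We have $b_h=O(H)$, and $b_h\ge0$ because $\nu$ can play from $Y^k$. By (1), an $\epsilon$-secure policy has $\mathbb Eb_1\le\epsilon$. Dynamic programming gives, for every column $j$,
$$0\le\mathbb E[b_{h+1}\mid\mathcal F_h,\ j_h=j]\le b_h+x_h^\top A^he_j.\tag{2}$$
So the victim is nearly maximin while its shortfall is small. Against an optimal zero-sum adversary the shortfall is a supermartingale. The exploiter can therefore keep it small by resembling such an adversary, as measured by
$$D_s(y):=\min_{q\in Y^*(s)}\mathrm{KL}(y\,\|\,q).$$

**The Value Function.** For $\lambda,\kappa>0$, define the stage operators
$$U_\lambda^s(M)=\max_y\min_x x^\top\big(M-\lambda A(s)\big)y,\qquad W_\kappa^s(M)=\max_y\Big[\min_{x\in X^*(s)}x^\top My-\kappa D_s(y)\Big],$$
and let $u(\lambda)$ and $w(\kappa)$ be their gains. Let $p_{\rm cov}$ be the gain of
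$$W_0^s(M)=\max_{y\in\Delta(J(s))}\min_{x\in X^*(s)}x^\top My.$$

**Definition 1.** For $\alpha,c\ge0$, let
$$\Phi(\alpha)=\sup_{\lambda>0}\,[u(\lambda)-\lambda\alpha],\qquad p_{\rm ov}=\Phi(0),\qquad F(c)=\inf_{\kappa>0}\big[\kappa c+\max\{w(\kappa),p_{\rm ov}\}\big].$$

The *overt* value $p_{\rm ov}$ is available to an exploiter that makes no attempt at disguise. The *covert* value $p_{\rm cov}$ is the stagewise VISER value when the exploiter uses only actions that a zero-sum adversary might use.

**Proposition 2.** The function $F$ is concave and nondecreasing, with $F(0)=p_{\rm ov}$ and $|F(c)-F(c')|=O(|\sqrt c-\sqrt{c'}|)$. For $c\ge c_0:=\log(1/q_{\min})$, it equals $F(\infty):=\max\{p_{\rm cov},p_{\rm ov}\}$.

**Theorem 1.** The following estimates hold uniformly in $\epsilon$.

(a) Under Assumption 2, for $0\le\epsilon\le1$,
$$p_e(H,\epsilon)=H\,F\!\left(\frac{\log(1/\epsilon)}H\right)+O\big(\sqrt{H\log H}\big).$$

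(b) Without Assumption 2, for $0<\epsilon\le1$,
$$p_e(H,\epsilon)=Hp_{\rm ov}+O\big(\sqrt{H\log(H/\epsilon)}\big).$$

(c) Without Assumption 2, for $1\le\epsilon\le H^2$,
$$p_e(H,\epsilon)=H\,\Phi(\epsilon/H)+O\big(\sqrt{H\log H}\big).$$

Every policy is $H^2$-secure for large $H$, so (a) and (c) cover all tolerances. Against exact security, the exploiter earns $\max\{p_{\rm cov},p_{\rm ov}\}$ per step. A total tolerance as small as $e^{-\sqrt H}$ already reduces this to $p_{\rm ov}$.

**Comparison to Bayesian Games.** Suppose Nature privately tells the column player whether its zero-sum payoff is $R_e$, with probability $p$, or $-R_v$. Let $v_H(p)$ be the value of this game. For repeated games, Aumann and Maschler [12] determine $v_H(p)$ up to $O(\sqrt{Hp})$. When $p\ll1/H$, this error exceeds the entire $O(pH)$ contribution of the rare type. Theorem 1 identifies that contribution.

**Corollary 1.** Under Assumption 2, for $0<p\le H^{-2}$,
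$$v_H(p)=-(1-p)\,p_v(H)+p\left[HF\!\left(\frac{\log(1/p)}H\right)+O\big(\sqrt{H\log H}\big)\right].$$

Extrapolating their formula to these priors would give $F(0)$ in place of $F(\log(1/p)/H)$.

## 4 Formulas for Repeated Bimatrix Games

Suppose there is one state, with $(R_v,R_e)=(A,B)$ and $\operatorname{val}A=0$. Put $g(y)=\min_{x\in X^*}x^\top By$. The exploiter's LP in [1] computes the one-shot value
$$\max_yg(y)=\max_{y\in\Delta(m),\ \omega\ge0}\ \min_i\ e_i^\top(By-A\omega).$$
The dual vector $\omega$ represents the adversary that the victim must guard against. Repetition lets the victim tell $y$ from $\omega$ statistically. The overt value is the same program with $\omega$ required to be parallel to $y$.

**Proposition 3.** In a repeated game,
$$p_{\rm ov}=\sup_{y,\ \lambda>0}\min_i e_i^\top(By-\lambda Ay)=\sup_y\ \min\{x^\top By: x\in\Delta(n),\ x^\top Ay\ge0\},$$
$$F(c)=\max\big\{\theta g(y)+(1-\theta)p_{\rm ov}:\ \theta\in[0,1],\ y\in\Delta(J),\ \theta D(y)\le c\big\}.$$

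Thus the exploiter has $\log(1/\epsilon)$ nats of relative entropy to spend. It spends them in a fraction $\theta$ of the game and plays overtly afterwards.

**Corollary 2.** Suppose $A$ has a unique saddle point $(x^*,q)$. Let $\zeta=x^{*\top}Be_j$ with $j\sim q$. Then exactly one of the following holds.

- $p_{\rm ov}\ge p_{\rm cov}$, and $F$ is constant.
- $\mathbb E\zeta<p_{\rm ov}<p_{\rm cov}$, and $F(c)=p_{\rm ov}+\kappa^*c$ for all small $c$, where $\kappa^*>0$ solves $\mathbb Ee^{(\zeta-p_{\rm ov})/\kappa^*}=1$.
- $\mathbb E\zeta=p_{\rm ov}<p_{\rm cov}$, and $F(c)=p_{\rm ov}+(1+o(1))\sqrt{2c\operatorname{Var}\zeta}$ as $c\to0$.

## 5 Algorithms for Attaining the Value in Markov Games

When the victim influences transitions, it can steer toward states where disguise is expensive. The exploiter's algorithm therefore adjusts the price $\kappa$ during play. The victim's algorithm adjusts $\lambda$ by the same rule.

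Put $\xi_k=\max_s\|A_k(s)-A(s)\|_\infty$. By Lemma 1, there is $C_0\ge1$ with $\sum_{k>C_0\ell}\xi_k\le e^{-\ell}$ for all $\ell\ge1$. Let $N=H-\lceil2C_0\log H\rceil$, so that $\|A^h-A(s_h)\|_\infty\le H^{-2}$ for $h\le N$. Write $r_h^e$ for the exploiter's reward at step $h$.

**Victim's Algorithm.** The next two policies depend on $R_e$. They serve as worst cases, since a VISER exploiter must prepare for every $\epsilon$-secure policy. The first uses a reserve $b\in(0,1]$ and an allowance $\alpha\in[0,H]$ per step.

> **Algorithm 1: Spend$(b,\alpha)$.** Set $\ell=\log(H/b)$, $K=2\rho\sqrt{H/\ell}$ and $a=b/2$. At each step $h\le H-\lceil C_0\ell\rceil$:
> 1. Set $\lambda=K/a$. Let $M_h$ be the centered matrix of $U_\lambda$ at $s_h$.
> 2. Play $x_h$ with $x_h^\top(M_h-\lambda A(s_h))e_j\le u(\lambda)$ for all $j$.
> 3. Set $d_h=x_h^\top M_he_{j_h}-\Phi(\alpha)$ and $a\gets a(1+d_h/K)$.
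>
> At later steps, play from $X^h$.

**Proposition 4.** If Spend$(b,\alpha)$ starts at a stopping time $\tau$, then $\sum_{h\ge\tau}x_h^\top A^he_{j_h}\ge-b-\alpha H$ on every path. Against every $\nu$,
$$\mathbb E\sum_{h\ge\tau}\big(r_h^e-\Phi(\alpha)\big)\le O\big(\sqrt{H\log(H/b)}\big).$$

The second policy builds the reserve. Let $M(s)$ be the centered matrices of $W_\kappa$. The minimax theorem and the Gibbs variational formula give
$$w(\kappa)=\min_{x\in X^*(s)}\max_{q\in Y^*(s)}\kappa\log\sum_jq_j\exp\big(x^\top M(s)e_j/\kappa\big).\tag{3}$$
Let $x^0(s)$ be a minimizer, and put
$$f_j(s)=\exp\big((x^0(s)^\top M(s)e_j-w(\kappa))/\kappa\big).$$
Then $q^\top f(s)\le1$ for all $q\in Y^*(s)$.

> **Algorithm 2: Victim$(\epsilon,\kappa)$.** Set $\beta^*=\eta/H$ and $\beta=\min\{\epsilon,\beta^*\}$. While $h\le N$ and $\beta<\beta^*$:
> 1. Set $z_j=\min\{\beta^*,\ \beta f_j(s_h)/(1+1/H)\}-\beta$ for each $j$.
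> 2. Play the strategy that Lemma 2 gives for $A^h$, $z$, $t=1/H$ and the point of $X^h$ nearest to $x^0(s_h)$.
> 3. Set $\beta\gets\beta+z_{j_h}$.
>
> Afterwards, run Spend$(\beta^*,0)$ if $\beta=\beta^*$. Otherwise play from $X^h$.

**Proposition 5.** Under Assumption 2, for $0<\epsilon\le1$, Algorithm 2 is well defined and $\epsilon$-secure. Uniformly in $\epsilon$, $\kappa$ and $\nu$, it holds the exploiter to
$$\kappa\log(1/\epsilon)+H\max\{w(\kappa),p_{\rm ov}\}+O\big(\sqrt{H\log H}\big).$$

**Exploiter's Algorithm.** Let Overt$(\lambda)$ be the stationary policy that plays a maximizing $y$ for $U_\lambda^s$ at its centered matrix.

**Proposition 6.** If Overt$(\lambda)$ starts at a stopping time $\tau$, then against every $\pi$,
$$\mathbb E\sum_{h\ge\tau}\big(r_h^e-u(\lambda)\big)\ge-\lambda\,\mathbb Eb_\tau-O(1+\lambda).$$
For every $\alpha\ge0$, some $\lambda_\alpha\in(0,\sqrt H]$ satisfies $u(\lambda_\alpha)-\lambda_\alpha\alpha\ge\Phi(\alpha)-O(H^{-1/2})$.

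Overt play reveals the exploiter, so the full algorithm postpones all overt steps to the end.

> **Algorithm 3: Exploiter$(c)$.** Set $K=2\rho\sqrt{H/\log H}$ and $a=1$. For iterations $t=1,\dots,N$:
> 1. Set $\kappa=K/a$.
> 2. If $w(\kappa)\ge p_{\rm ov}$, play the next step $h$ of the game. Use a maximizer $y_h$ for $W_\kappa^{s_h}$ at its centered matrix $M_h$. Set $g_t=\min_{x\in X^*(s_h)}x^\top M_hy_h$ and $D_t=D_{s_h}(y_h)$.
> 3. Otherwise play no step, and set $g_t=p_{\rm ov}$ and $D_t=0$.
> 4. Set $d_t=F(c)-g_t$ and $a\gets a(1+d_t/K)$.
>
> Play Overt$(\lambda_0)$ in all remaining steps.

**Proposition 7.** Under Assumption 2, there is a constant $C_1$ with the following property. Suppose $L=\log(1/\epsilon)$ satisfies $C_1^2\log H\le L\le c_0H$, and let $c=(\sqrt L-C_1\sqrt{\log H})^2/H$. Then Algorithm 3 earns at least $HF(L/H)-O(\sqrt{H\log H})$ against every $\epsilon$-secure policy.

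## 6 Examples

**Three Different Values.** Consider the repeated game
$$A=\begin{pmatrix}1&-1&2\\-1&1&2\end{pmatrix},\qquad B=\begin{pmatrix}0&0&0\\2&-2&4\end{pmatrix}.$$
The unique saddle point of $A$ is $x^*=(\frac12,\frac12)$, $q=(\frac12,\frac12,0)$, and $x^{*\top}B=(1,-1,2)$. So the one-shot VISER value is $2$, while $p_{\rm cov}=1$.

To find $p_{\rm ov}$, use Proposition 3 and the identity $x^\top By=2x_2(Ay)_1$. If $(Ay)_1\ge0$, row 1 is feasible and the minimum is $0$. Otherwise every $x$ gives at most $0$. Hence $p_{\rm ov}=0$, and $F(c)$ is the $d\in[0,1]$ solving
$$\tfrac{1+d}2\log(1+d)+\tfrac{1-d}2\log(1-d)=\min\{c,\log2\}.$$

The Markov-perfect exploiter of [1] always plays column 3 and expects $2H$. Consider a victim that plays row 1 immediately after seeing column 3, and $x^*$ otherwise. It is exactly secure, since each loss of at most $1$ follows a gain of $2$. It holds that exploiter to a total of $2$, although $p_e(H,0)\sim H$. Thus the inclusion of Markov-perfect VISER in VISER, stated in [1] under stagewise rationality, does not extend to history-dependent security policies.

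The same game shows that the error order in Theorem 1 cannot be improved.

**Proposition 8.** In this game, $p_e(H,1)=\Theta(\sqrt{H\log H})$, whereas $HF(0)=0$.

**Assumption 2 Cannot Be Dropped from Theorem 1(a).** Let the exploiter have one action, let $S=\{s_0,s_1\}$, and start at $s_0$. At $s_0$, action 1 pays $(0,1)$ and stays, while action 2 pays $(-1,0)$ and moves to a uniformly random state. At $s_1$, both actions pay $(1,0)$ and move to a uniformly random state.

Then $V_k=(0,\,2-2^{1-k})$ and $A_k(s_0)=(0,-2^{1-k})^\top$. Exact security forces action 1, so $p_e(H,0)=H$. However, $A(s)=0$ at both states, which gives $F\equiv0$.

## 7 Conclusions

In a long game, the victim's tolerance $\epsilon$ gives the exploiter a relative entropy budget of $\log(1/\epsilon)$. This budget determines the VISER value up to $O(\sqrt{H\log H})$. Any gain per step above $p_{\rm ov}$ requires the victim's tolerance to be exponentially small.

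**Future Work.** Our proofs use mixing to bound the cost of changing prices, so they do not cover games with several absorbing states. They also assume that the victim observes the exploiter's actions. Noisy observations would restrict the victim's bets and should change the function $F$.

## A Proofs

### A.1 Proofs for Section 2

**Proof of Lemma 1.** Let $T\varphi(s)=O^s(R_e(s)+P\varphi(s))$ and $\operatorname{sp}\varphi=\max\varphi-\min\varphi$. The difference $T\varphi(s)-T\varphi'(s)$ lies between the smallest and largest entries of $P(\varphi-\varphi')(s)$. Iterating, $T^{k_0}\varphi-T^{k_0}\varphi'$ lies between two expectations of $\varphi-\varphi'$ after $k_0$ transitions, each under a pair of pure Markov policies. Both laws give $s_0$ mass at least $\delta$. Hence
$$\operatorname{sp}(T^{k_0}\varphi-T^{k_0}\varphi')\le(1-\delta)\operatorname{sp}(\varphi-\varphi').\tag{4}$$
So $T$ has a unique fixed point modulo constants, which gives $(\gamma,\psi)$.

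By (4), $\operatorname{sp}\psi\le\operatorname{sp}(T^{k_0}0)+(1-\delta)\operatorname{sp}\psi$. Also $\|T^{k_0}0\|_\infty\le k_0\max_s\|R_e(s)\|_\infty$. This bounds $\psi$ and $M(s)$ independently of $O$. The gain lies between the extreme entries of $M(s)$.

The same argument with $R_v$ and $\operatorname{val}$ shows that $V_k$ converges geometrically modulo constants. The matrix $A_k$ is a Lipschitz function of $V_{k-1}$ modulo constants, so it converges geometrically too. ∎

**Lemma 3.** Let $O,O'$ be stage operators with gains $\gamma,\gamma'$ and biases $\psi,\psi'$.

(a) If $O'^s(M)\le O^s(M)+\xi$ for all $s$ and all $\|M\|_\infty\le\rho/2$, then $\gamma'\le\gamma+\xi$.

(b) If $|O'^s(M)-O^s(M)|\le\xi$ on the same set, then $\|\psi-\psi'\|_\infty\le2k_0\xi/\delta$.

(c) The biases of $U_\lambda$ and $W_\kappa$ are Lipschitz in $\log\lambda$ and $\log\kappa$.

*Proof.* In (a), $T'\psi\le\psi+\gamma+\xi$. Iterate, and use $T'^k\psi/k\to\gamma'$.

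In (b), $\|T'^{k_0}\psi-\psi-k_0\gamma\|_\infty\le k_0\xi$. Then (4) gives $\operatorname{sp}(\psi-\psi')\le2k_0\xi+(1-\delta)\operatorname{sp}(\psi-\psi')$, and both biases vanish at $s_0$.

In (c), both families satisfy $O_{at}^s(M)=aO_t^s(M/a)$. For $a\in[1,2]$ and $\|M\|_\infty\le\rho/2$,
$$|O_{at}^s(M)-O_t^s(M)|\le(a-1)\|M/a\|_\infty+\|M/a-M\|_\infty\le2\rho\log a.$$
Apply (b), and chain the estimate for larger ratios. ∎

**Proof of Proposition 1.** If transitions do not depend on actions, then $A_k(s)=R_v(s)-\operatorname{val}R_v(s)$ for all $k$, and Hoffman's bound suffices.

For the second claim we use two facts from [22]. Matrices with a unique saddle point form an open dense set. For such a matrix, the supports $I,J$ have equal size, and unused actions are strictly inferior against the opposing optimal strategy. The set is semialgebraic, so its complement is null. Uniqueness also makes the bordered matrix $\begin{pmatrix}A_{IJ}&\mathbf 1\\ \mathbf 1^\top&0\end{pmatrix}$ nonsingular, since a kernel vector would perturb the optimal column strategy.

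Let $\phi=\lim_k(V_k-V_k(s_0))$ and $Q=R_v+P\phi$. Then $\phi(s)=\operatorname{val}Q(s)-\operatorname{val}Q(s_0)$, so $R_v=Q-P\phi$ is a Lipschitz function of $Q$. Lipschitz maps between spaces of equal dimension preserve null sets. Hence, for almost every $R_v$, each $A(s)$ has a unique saddle point.

Every value-zero matrix $A'$ near such an $A(s)$ has a saddle point $(x',q')$ with the same supports, and the strict inequalities hold with a uniform margin. Given $y$, put $t=\max_i(A'y)_i$. From $0\le x'^\top A'y\le t$, the mass of $y$ outside $J$ is $O(t)$, and $|(A'y)_i|=O(t)$ for $i\in I$. Inverting the bordered matrix gives $\|y-q'\|_1=O(t)$, uniformly in $A'$. The row inequality is symmetric. This covers all but finitely many $A_k(s)$, and Hoffman's bound covers the rest. ∎

### A.2 Proofs for Section 3

**Proof of Lemma 2.** Given $y$, let $q$ be a nearest point of $Y$. Then
$$z^\top y/t\le z^\top(y-q)/t\le\eta\operatorname{dist}(y,Y)\le\max_ie_i^\top Ay.$$
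By the minimax theorem, some $x^1$ has $x^{1\top}Ae_j\ge z_j/t$ for all $j$. Take $x=(1-t)x^0+tx^1$. ∎

Let $\gamma_Z$ be the gain of $Z^s(M)=\max_{q\in Y^*(s)}\min_{x\in X^*(s)}x^\top Mq$. The first estimate below is a quantitative form of Mills's theorem [23].

**Lemma 4.** We have $|u(\lambda)-\gamma_Z|\le\rho^2/(\eta\lambda)$ and $w(\kappa)\le\gamma_Z+\rho^2/(8\kappa)$. In particular, $\gamma_Z\le p_{\rm ov}$.

*Proof.* By Lemma 3(a), it suffices to compare the operators at $\|M\|_\infty\le\rho/2$. Put $t=\rho/(\eta\lambda)$. If $t>1$, the first estimate is trivial. Otherwise, let $x^0\in X^*(s)$ be a minimax strategy for $Z^s(M)$, and apply Lemma 2 to $z_j=(x^{0\top}Me_j-Z^s(M))/\lambda$. The resulting $x$ satisfies
$$x^\top(M-\lambda A(s))e_j\le Z^s(M)+t\rho\quad\text{for all }j.$$
The same argument for $-A(s)^\top$ and $-M^\top$ gives the reverse bound.

For the second estimate, Pinsker's inequality gives
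$$\min_{x\in X^*(s)}x^\top My\le Z^s(M)+\rho\sqrt{D_s(y)/2},$$
and $\rho\sqrt{D/2}-\kappa D\le\rho^2/(8\kappa)$. ∎

**Proof of Proposition 2.** As an infimum of nondecreasing affine functions, $F$ is concave and nondecreasing. Optimizing $\kappa$ in Lemma 4 gives $p_{\rm ov}\le F(c)\le p_{\rm ov}+O(\sqrt c)$. For $c'<c$, concavity yields
$$F(c)-F(c')\le(1-c'/c)\big(F(c)-F(0)\big)=O(\sqrt c-\sqrt{c'}).$$
The function $D_s$ is at most $c_0$ on $\Delta(J(s))$ and infinite elsewhere. Lemma 3(a) therefore gives $p_{\rm cov}-\kappa c_0\le w(\kappa)\le p_{\rm cov}$. For $c\ge c_0$, every term in the infimum is at least $\max\{p_{\rm cov},p_{\rm ov}\}$, and this is its limit as $\kappa\to0$. ∎

Theorem 1 is proved at the end of A.4.

**Proof of Corollary 1.** We have
$$v_H(p)=\min_\pi\Big[p\max_\nu V_e^{\pi,\nu}-(1-p)\min_\nu V_v^{\pi,\nu}\Big].$$
Grouping policies by their tolerance gives
$$\frac{v_H(p)+(1-p)p_v(H)}p=\min_{\epsilon\ge0}\Big[p_e(H,\epsilon)+\frac{1-p}p\,\epsilon\Big].$$
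Taking $\epsilon=p$ in Theorem 1(a) proves the upper bound. Since $|p_e|=O(H)$, the minimizing $\epsilon$ is at most $CHp\le1$ for a constant $C$. So the minimum is at least $p_e(H,CHp)$. By Proposition 2, changing $\log(1/p)$ by $\log(CH)$ changes the main term by $O(\sqrt{H\log H})$. ∎

### A.3 Proofs for Section 4

**Proof of Proposition 3.** With one state, every centered matrix is $B$. The first expression for $p_{\rm ov}$ is then its definition. The second follows by LP duality for fixed $y$, where the constraint is feasible because $\operatorname{val}A=0$.

Next, consider
$$\theta g(y)+(1-\theta)p_{\rm ov}+\kappa\big(c-\theta D(y)\big).$$
This is affine in $\kappa$. It is concave and upper semicontinuous in the variables $(\theta,\theta y)$, which range over a compact convex set. Maximizing first gives $\kappa c+\max\{w(\kappa),p_{\rm ov}\}$. Taking the infimum over $\kappa>0$ first enforces $\theta D(y)\le c$. Sion's minimax theorem gives the formula. ∎

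**Proof of Corollary 2.** By (3), $w(\kappa)=\kappa\log\mathbb Ee^{\zeta/\kappa}$. Also $\mathbb E\zeta=\gamma_Z\le p_{\rm ov}$, so the cases are exhaustive. The first follows from Proposition 2. In the other two, $\zeta$ is not constant, so $w$ is convex and decreases strictly from $p_{\rm cov}$ to $\mathbb E\zeta$.

In the second case, $w(\kappa^*)=p_{\rm ov}$. The infimum defining $F(c)$ is attained at $\kappa^*$ whenever $c\le|w'(\kappa^*)|$.

In the third case, $w>p_{\rm ov}$ everywhere, so the minimizer tends to infinity as $c\to0$. Substitute $w(\kappa)=p_{\rm ov}+(\operatorname{Var}\zeta+o(1))/(2\kappa)$ and optimize. ∎

### A.4 Proofs for Section 5

**Changing Prices.** Algorithms 1 and 3 share the following estimate.

**Lemma 5.** Let $K\ge2\rho$. Suppose $a>0$ undergoes at most $H$ updates $a\gets a(1+d/K)$ with $|d|\le\rho$. Then $a$ stays positive, and
$$\sum d\le K\log(a_{\rm end}/a_{\rm start})+H\rho^2/K.\tag{5}$$
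Suppose also that, on a block of steps between two stopping times, $M_h$ is the centered matrix of $U_{K/a}$ at $s_h$, where the current $a$ is determined by $\mathcal F_h$. Then, summing over the block,
$$\mathbb E\sum r_h^e=\mathbb E\sum x_h^\top M_he_{j_h}+O(1+H/K).\tag{6}$$
The same holds for $W_{K/a}$. For a fixed stage operator, the error is $O(1)$.

*Proof.* Inequality (5) follows from $\log(1+t)\ge t-t^2$ for $|t|\le1/2$.

Let $\psi_h$ be the bias used at step $h$. The two expectations in (6) differ by $\mathbb E\sum[\psi_h(s_h)-\psi_h(s_{h+1})]$. This sum telescopes, up to bounded end terms and $\sum\|\psi_{h+1}-\psi_h\|_\infty$. Each update changes $\log a$ by at most $2\rho/K$, so Lemma 3(c) bounds the last sum by $O(H/K)$. ∎

The numbers $\Phi(\alpha)$ and $F(c)$ lie in $[-\rho/2,\rho/2]$, so both algorithms satisfy $|d|\le\rho$.

**Finite-Horizon Stage Games.** The next lemma compares $A^h$ with its limit.

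**Lemma 6.** Under Assumption 2, let $h\le N$. The Hausdorff distance between $X^h$ and $X^*(s_h)$ is at most $H^{-2}/\eta$. For each $q$ in either of $Y^h$ and $Y^*(s_h)$, the other set contains a $q'$ with $q\le(1+1/H)q'$ entrywise.

*Proof.* A strategy optimal for one matrix is $H^{-2}$-optimal for the other. Sharpness gives the distance bound, for both the row sets and the column sets.

By strict complementarity [22], some $\bar x\in X^*(s_h)$ has $\bar x^\top A(s_h)e_j>0$ for all $j\notin J(s_h)$. For large $H$, a nearby point of $X^h$ has the same property for $A^h$. Hence both column sets are supported in $J(s_h)$. Each also contains a vector $\hat q$, near $\bar q(s_h)$, whose entries on $J(s_h)$ are at least $q_{\min}/2$.

Given $q$, take its nearest point $q''$ and the vector $\hat q$ in the other set. Then $q'=(q''+\hat q/H)/(1+1/H)$ works, because $q_{\min}/(2H)\ge H^{-2}/\eta$. ∎

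**Proof of Proposition 4.** If $\ell\ge H$, the victim always plays from $X^h$ and both claims are immediate. Otherwise $K\ge2\rho$. Since $u(\lambda)\le\Phi(\alpha)+\lambda\alpha$, the increment of $a$ at step $h$ is
$$d_h/\lambda\le x_h^\top A(s_h)e_{j_h}+\alpha.\tag{7}$$
The account $a$ starts at $b/2$ and stays positive. So $\sum x_h^\top A(s_h)e_{j_h}\ge-b/2-\alpha H$ over the steps with updates. Replacing $A(s_h)$ by $A^h$ costs at most $e^{-\ell}\le b/2$ in total, and later steps contribute nonnegative terms. This proves the first claim.

Inequality (7) also gives $a_{\rm end}=O(H^2)$. By (5), $\sum d_h\le O(K\ell+H/K)=O(\sqrt{H\ell})$. Apply (6), and add $O(\ell)\le O(\sqrt{H\ell})$ for the final steps. ∎

**Proof of Proposition 5.** We have $|z_j|\le\beta^*=\eta/H$. For $q\in Y^h$, Lemma 6 gives $q^\top f(s_h)\le1+1/H$, so $q^\top z\le0$. Thus Lemma 2 applies, and $\|x_h-x^0(s_h)\|_1=O(1/H)$.

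Let $\tau$ be the first step after the loop, and let $\beta_h$ be the value of $\beta$ at step $h$. The loop contributes at least $\beta_\tau-\beta_1$ to the sum in (1). The remaining steps contribute at least $-\beta_\tau$, by Proposition 4 or by stagewise optimality. Since $\beta_1\le\epsilon$, the policy is $\epsilon$-secure.

For $h<\tau$,
$$x_h^\top M(s_h)e_{j_h}\le w(\kappa)+\kappa\log f_{j_h}(s_h)+O(1/H).$$
If the loop runs at all, then $\beta_1=\epsilon$, and the cap $\beta^*$ is not reached before its last step. Hence
$$\sum_{h\le\tau-2}\log f_{j_h}(s_h)\le\log(\beta^*/\epsilon)+1\le\log(1/\epsilon).$$
At the last step of the loop, $x_h^\top M(s_h)e_{j_h}\le w(\kappa)+\rho$. By (6) for a fixed operator,
$$\mathbb E\sum_{h<\tau}\big(r_h^e-w(\kappa)\big)\le\kappa\log(1/\epsilon)+O(1).$$
After the loop, either Proposition 4 applies with $b=\eta/H$, or only $O(\log H)$ steps remain. So $\mathbb E\sum_{h\ge\tau}(r_h^e-p_{\rm ov})\le O(\sqrt{H\log H})$. Add the two bounds. ∎

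**Proof of Proposition 6.** At each step, $x_h^\top M(s_h)y_h\ge u(\lambda)+\lambda x_h^\top A(s_h)y_h$. By the definition of shortfall,
$$\mathbb E\sum_{h\ge\tau}x_h^\top A(s_h)y_h\ge-\mathbb Eb_\tau-\sum_k\xi_k.$$
Now apply (6) for a fixed operator.

For $\lambda>\sqrt H$, Lemma 4 gives $u(\lambda)\le u(\sqrt H)+O(H^{-1/2})$. So restricting the supremum in $\Phi(\alpha)$ to $\lambda\le\sqrt H$ loses only $O(H^{-1/2})$. ∎

**Proof of Proposition 7.** Let $\tau$ be the first overt step. It is a stopping time with $\tau\le N+1$.

*Step 1: the account controls both entropy and reward.* In every iteration,
$$g_t-\kappa D_t=\max\{w(\kappa),p_{\rm ov}\}\ge F(c)-\kappa c.$$
So the increment of $a$ is $d_t/\kappa\le c-D_t$, and $0<a_{\rm end}\le1+cH-\sum_tD_t$. Together with (5), this gives on every path
$$\sum_tD_t\le cH+1,\qquad\sum_tg_t\ge NF(c)-O(\sqrt{H\log H}).\tag{8}$$

*Step 2: the likelihood ratio stays small.* For $h<\tau$, let $q_h\in Y^*(s_h)$ attain $D_{s_h}(y_h)$. Define
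$$\Lambda_h=\prod_{k<h}\frac{y_k(j_k)}{q_k(j_k)}\qquad(h\le\tau).$$
Fix one step, drop its index, and write $D=\mathrm{KL}(y\|q)$ and $r_j=y_j/q_j$ on the support of $q$. Optimality of $q$ in the direction of $\bar q$ gives $\sum_{j:y_j>0}\bar q_jr_j\le1$. Since $y$ is supported in $J(s)$, it follows that $r_j\le1/q_{\min}$.

The ratio $r\log^2r/(r\log r-r+1)$ extends continuously to $[0,1/q_{\min}]$. Taylor's theorem therefore gives a constant $C_2$ such that, on this interval and for all $\theta\in(0,1]$,
$$r^{1+\theta}\le r+\theta r\log r+C_2\theta^2(r\log r-r+1).$$
Averaging over $q$ gives $\sum_jy_jr_j^\theta\le1+(\theta+C_2\theta^2)D$. Hence
$$\Lambda_h^\theta\exp\Big(-(\theta+C_2\theta^2)\sum_{k<h}D_{s_k}(y_k)\Big),$$
stopped at $\tau$, is a nonnegative supermartingale. By Ville's maximal inequality and (8), with probability at least $1-1/H$,
$$\log\Lambda_h\le(1+C_2\theta)(cH+1)+\frac{\log H}\theta\quad\text{for all }h\le\tau.$$
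Take $C_1=C_2+5$ and $\theta=\sqrt{(\log H)/L}$. Since $cH+1\le L-C_1\sqrt{L\log H}+1\le L$, the bound implies
$$\log\Lambda_h\le L+1-4\sqrt{L\log H}\le L+1-4\log H.\tag{9}$$

*Step 3: the shortfall stays small.* For $h<\tau$, Lemma 6 provides $q'\in Y^h$ with $q_h\le(1+1/H)q'$. By (2),
$$\mathbb E\Big[b_{h+1}\frac{q_h(j_h)}{y_h(j_h)}\,\Big|\,\mathcal F_h\Big]\le(1+1/H)\big(b_h+x_h^\top A^hq'\big)\le(1+1/H)b_h.$$
Thus $(1+1/H)^{1-h}b_h/\Lambda_h$, stopped at $\tau$, is a nonnegative supermartingale with initial mean at most $\epsilon$. With probability at least $1-1/H$, we have $b_h\le eH\epsilon\Lambda_h$ for all $h\le\tau$. Combining this with (9),
$$\Pr\big[b_h\le1/H\text{ for all }h\le\tau\big]\ge1-2/H.\tag{10}$$
Since $b_\tau=O(H)$ always, $\mathbb Eb_\tau=O(1)$.

*Step 4: the payoff.* On the event in (10), inequality (2) gives $x_h^\top A(s_h)e_j\ge-2/H$ for all $j$ and all $h<\tau$. By sharpness, $\operatorname{dist}(x_h,X^*(s_h))=O(1/H)$. So $x_h^\top M_hy_h\ge g_t-O(1/H)$, where $t$ is the iteration that plays step $h$. The complementary event costs $O(1)$ in expectation. By (6),
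$$\mathbb E\sum_{h<\tau}r_h^e\ge\mathbb E\sum_{t\text{ played}}g_t-O(\sqrt{H\log H}).$$
Proposition 6 and $\mathbb Eb_\tau=O(1)$ give
$$\mathbb E\sum_{h\ge\tau}(r_h^e-p_{\rm ov})\ge-O(\sqrt H).$$
The number of overt steps is $H-N$ plus the number of unplayed iterations, and each unplayed iteration has $g_t=p_{\rm ov}$. By (8), the total payoff is at least $HF(c)-O(\sqrt{H\log H})$.

Finally, $\sqrt{L/H}-\sqrt c=C_1\sqrt{(\log H)/H}$. Proposition 2 lets us replace $F(c)$ by $F(L/H)$ within the same error. ∎

**Proof of Theorem 1.** For (c), Spend$(1,(\epsilon-1)/H)$ is $\epsilon$-secure by Proposition 4. It holds the exploiter to $H\Phi((\epsilon-1)/H)+O(\sqrt{H\log H})$. The second claim of Proposition 6 implies $\Phi(\alpha)\le\Phi(\alpha+1/H)+O(H^{-1/2})$, which completes the upper bound. For the lower bound, Overt$(\lambda_{\epsilon/H})$ earns at least $H\Phi(\epsilon/H)-O(\sqrt H)$.

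For (b), use Spend$(\epsilon,0)$ and Overt$(\lambda_0)$.

For the upper bound in (a), take the infimum over $\kappa$ in Proposition 5 when $\epsilon>0$. For $\epsilon=0$, fix $H$ and take a limit point of these policies as $\epsilon\downarrow0$. The policy space is compact and payoffs are continuous. So the limit is exactly secure and holds the exploiter to $HF(\infty)+O(\sqrt{H\log H})$.

For the lower bound in (a), we may assume $L=\log(1/\epsilon)\le c_0H$, because $p_e$ is nonincreasing in $\epsilon$ and $F$ is constant beyond $c_0$. If $L\ge C_1^2\log H$, apply Proposition 7. Otherwise $HF(L/H)\le Hp_{\rm ov}+O(\sqrt{H\log H})$, and Overt$(\lambda_0)$ suffices. ∎

### A.5 Proofs for Section 6

**Proof of Proposition 8.** The upper bound is Theorem 1. The lower bound uses Cover's averaging argument [5]. Let $r=p_e(H,1)$, and choose a $1$-secure $\pi$ that holds every exploiter to $r$.

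For a fixed sequence of columns from $\{1,2\}$, let $\Sigma$ be the number of ones minus the number of twos. Both rows of $A+B$ equal $(1,-1)$ on these columns, so $V_v+V_e=\Sigma$. Hence $V_v\ge\max\{-1,\Sigma-r\}$.

Over a uniformly random sequence, $V_v$ has mean zero. Therefore $\mathbb E(\Sigma-r+1)_+\le1$. The standard binomial estimate gives
$$\Pr\Big[\Sigma\ge\tfrac12\sqrt{H\log H}\Big]=H^{-1/8+o(1)}.$$
These two facts force $r\ge\frac14\sqrt{H\log H}$ for large $H$. ∎
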